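\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Sharp Energy Threshold for Prescribed-Time Nash Equilibrium Seeking in Strongly Monotone Games with Rejoining Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the control energy needed to restore the Nash equilibrium (NE) within a prescribed time $T_p$ in a game whose players leave and rejoin. The players are single integrators with private convex constraints, and an absent player takes the feasible action zero. The pseudo-gradient $F$ of the whole population is $\mu$-strongly monotone and $l$-Lipschitz with $\mu<l$. During $M$ epochs, each player joins or leaves at most $K$ times. First, a distributed algorithm for connected undirected graphs is shown to meet every deadline with the least possible energy, up to a factor depending only on $\mu$ and $l$. It uses the list of active players, but neither the game constants nor the global topology. Second, this energy is evaluated in the worst case over games of any size. In units of $\|F(0)\|^2/(\mu^2T_p)$, the energy per epoch tends to zero if and only if $K=M^{o(1)}$. For $K=M^{\varepsilon}$ with $0<\varepsilon\leqslant1$ and large $M$, it is of order $(\frac{l-\mu}{l+\mu})^{1/\varepsilon}$. For fixed $K$ it equals $M^{-\alpha_K+o(1)}$, where $\alpha_K$ is given by a variational formula and $\alpha_K\sim\ln\frac{l+\mu}{l-\mu}/\ln K$ as $K\to\infty$. The lower bounds come from quadratic games with at most one arrival or departure per epoch, and potential games have the same threshold.
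\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} NE seeking asks a network of selfish players to reach an equilibrium by exchanging information with neighbors \cite{Ye2017}. Adaptive gains remove the need for global parameters \cite{Ye2021}, and time-varying gains enforce a deadline \cite{Feng2020,Zhao2023,Mudrik2026}. Qian \cite{Qian2024} combines both features for games with private constraints, and gives the reason for wanting them: a design tuned to global information may stop working when a new player enters. The analysis in \cite{Qian2024} nevertheless covers one fixed population and one deadline. In a power market, plants go offline and return, and the equilibrium has to be restored each time. It is then natural to ask whether the average cost of restoring it is small when every individual player switches rarely.

Arrivals and departures are the subject of the literature on open multi-agent systems. Performance limits are known for average consensus \cite{Galland2020}, and stability and tracking guarantees are known for optimization \cite{Hendrickx2020,Deplano2025}. For games, random participation is treated in \cite{AlTaha2024} and open coalitions in \cite{Lei2026}. Guarantees of this kind typically rest on a stochastic model or on a bound for the motion of the solution in one step. What is needed here is the total motion of the equilibrium along an arbitrary sequence of arrivals and departures.

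The closest results come from numerical analysis. If there are no constraints and players only arrive, the successive equilibria are Galerkin solutions on nested subspaces. The sum of $M$ squared increments is then $O(M^{1-\delta})$ for some $\delta>0$. This was proved by Feischl \cite{Feischl2022} for linear problems and by Feischl and Niederkofler \cite{Feischl2026} for nonlinear ones. Gantumur \cite{Gantumur2026} gives explicit exponents and indefinite examples with polynomial growth. These results assume nestedness, which fails once arrivals and departures are mixed. We are not aware of a corresponding result for players who leave and return.

This paper answers the question for strongly monotone Lipschitz games with private convex constraints, in which an absent player takes the action zero. Theorem \ref{thm:algo} reduces the control energy to the displacement of the equilibrium. Theorem \ref{thm:main}, the main result, evaluates the worst-case displacement when each player switches at most $K$ times in $M$ epochs. One might expect the normalized cost per epoch to be of the order of the switching rate $K/M$, as it is for uncoupled players. For coupled players the answer is very different. With $r=(l+\mu)/(l-\mu)$, the worst-case cost behaves as follows.
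\begin{enumerate}
\item It vanishes as $M\to\infty$ exactly when $\ln K/\ln M\to0$. For $K=M^{\varepsilon}$ with $0<\varepsilon<1$ it stays of order $r^{-1/\varepsilon}$, although the switching rate tends to zero polynomially.
\item For fixed $K$ it is $M^{-\alpha_K+o(1)}$. The exponent is determined by how strongly a sign pattern with $K$ jumps can amplify a fractional Sobolev seminorm.
\item As $K\to\infty$, $\alpha_K=\ln r/(\ln K+O(1))$.
\end{enumerate}
Potential games obey the same laws with a different value of $r$.

Several ingredients are borrowed. The algorithm combines projected gradient play with a leader-following estimator as in \cite{Ye2017} and the time conversion of \cite{Qian2024}. The reflection form of the equilibrium condition is that of Peaceman--Rachford splitting \cite{Lions1979}. The boundedness of sharp cutoffs on fractional Sobolev spaces is classical \cite{Strichartz1967}, and superposing dilated pulses is a known way to produce self-similar increments \cite{Cioczek1995}. The proofs were also guided by an analogy with quantum query algorithms. The upper bound resembles the multiplicative adversary method \cite{Spalek2008}, the equations \eqref{eq:loop} resemble those of a transducer \cite{Belovs2024}, and Lemma \ref{lem:tree} iterates the Hadamard decoding of \cite{Bernstein1997}.

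Section \ref{pre} sets up the problem. Section \ref{main} gives the algorithm, the bounds and the main theorem. Section \ref{ex} evaluates an example, and Section \ref{con} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_2$ is the norm of $L^2(\R)$, and $\hat u$ is the unitary Fourier transform of $u$. $I$ is the identity, $\preceq$ is the semidefinite order, $\mathbf 1_A$ is an indicator function, and $\triangle$ is the symmetric difference. The letters $c,C$ denote positive constants that depend only on $\mu$ and $l$ and may change from line to line.

\section{Preliminaries And Problem Description}\label{pre}
\subsection{Graph Theory}
All graphs are undirected and connected, with unit weights. The neighbor set of node $i$ is $\mathcal N_i$, and the Laplacian is $\mathcal L$. If the graph has $N$ nodes and $y\in\R^N$ has a zero entry, then
\begin{equation}\label{eq:graph}
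\|y\|^2\leqslant N^2\,y^\top\mathcal Ly .
\end{equation}
Indeed, the Cauchy--Schwarz inequality along a path to the zero entry gives $y_i^2\leqslant N\,y^\top\mathcal Ly$ for every $i$.

\subsection{Prescribed-time Conversion}
Epoch $m$ is the interval $[(m-1)T_p,mT_p]$, and it is divided into two halves. If $t'\in[0,T_p/2)$ is the time elapsed in the current half, set
\begin{equation}\label{eq:time}
\tau=\tan\frac{\pi t'}{T_p},\qquad k=\dot\tau=\frac{\pi}{T_p}\sec^2\frac{\pi t'}{T_p}=\frac{\pi}{T_p}(1+\tau^2),\qquad q=1+\tau .
\end{equation}
Each half is thus mapped onto $0\leqslant\tau<\infty$. At the end of a half, the states are continued by their limits.

\subsection{Problem Description}
Let $\mathcal V$ be a finite population. Player $i\in\mathcal V$ has a closed convex action set $\Omega_i\subseteq\R^{n_i}$ and a cost $J_i(x_i,x_{-i})$ that is differentiable in $x_i$. Put $n=\sum_in_i$ and $F=(\nabla_iJ_i)_{i\in\mathcal V}$.
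\begin{assumption}\label{as}
Each $\Omega_i$ contains $0$, and $F$ is $\mu$-strongly monotone and $l$-Lipschitz on $\R^n$, where $0<\mu<l$.
\end{assumption}

When the set of active players is $S\subseteq\mathcal V$, all other players take the action $0$. Let $\Pi_i$ be the projection onto $\Omega_i$, and let $\Pi_S$ be the projection onto $\prod_{i\in S}\Omega_i\times\prod_{i\notin S}\{0\}$. The game among the players in $S$ has a unique NE $z(S)\in\R^n$. It is characterized by
\begin{equation}\label{eq:ne}
z(S)=\Pi_S\big(z(S)-\eta F(z(S))\big)
\end{equation}
for any $\eta>0$. Since $F(z(S))^\top z(S)\leqslant0$, strong monotonicity gives
\[
\|z(S)\|\leqslant R:=\|F(0)\|/\mu .
\]

\begin{definition}
An \emph{$(M,K)$-schedule}, with integers $M,K\geqslant1$, is a sequence $S_0,\dots,S_M\subseteq\mathcal V$ in which each player switches at most $K$ times. Here player $i$ \emph{switches} in epoch $m$ if $i\in S_{m-1}\triangle S_m$. Write $z_m=z(S_m)$. An absolutely continuous action trajectory \emph{meets the deadlines} if $x(mT_p)=z_m$ for $0\leqslant m\leqslant M$. Its \emph{energy} is $\int_0^{MT_p}\|\dot x\|^2dt$.
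\end{definition}

Two classes of games are treated together. The \emph{general class} consists of all games satisfying Assumption \ref{as}. The \emph{potential class} consists of those in which $F$ is a gradient. From now on, set
\begin{equation}\label{eq:r}
(r,\eta)=\left(\frac{l+\mu}{l-\mu},\ \frac1l\right)\ \text{(general)},\qquad
(r,\eta)=\left(\Big(\frac{\sqrt l+\sqrt\mu}{\sqrt l-\sqrt\mu}\Big)^2,\ \frac1{\sqrt{\mu l}}\right)\ \text{(potential)},
\end{equation}
and $\rho=r^{-1/2}\in(0,1)$. The quantity to be determined is
\begin{equation}\label{eq:D}
\mathcal D(M,K)=\sup\ \frac{1}{MR^2}\sum_{m=1}^M\|z_m-z_{m-1}\|^2 .
\end{equation}
The supremum is over all games of the class with $R>0$, of any size, and over all $(M,K)$-schedules.

\subsection{Analytic Tools}
For $0<\alpha<1$ and $u\in L^2(\R)$, define
\begin{equation}\label{eq:semi}
[u]_\alpha^2=\int|\xi|^\alpha|\hat u(\xi)|^2d\xi=\frac{\gamma_\alpha}{2}\iint\frac{|u(s)-u(s')|^2}{|s-s'|^{1+\alpha}}\,ds\,ds',\qquad
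\gamma_\alpha=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi}\leqslant\frac\alpha2 .
\end{equation}
For vector-valued functions, $[u]_\alpha^2$ is summed over the coordinates. Let $\mathbb H_\alpha$ be the space of real $u\in L^2(\R)$ with $[u]_\alpha<\infty$. It contains the compactly supported step functions, and $C_c^\infty(\R)$ is dense in it. Let $\mathcal P_K$ be the set of right-continuous functions $\sigma:\R\to\{\pm1\}$ with at most $K$ sign changes. Define
\begin{equation}\label{eq:alpha}
\Lambda_K(\alpha)=\sup_{\sigma\in\mathcal P_K}\ \sup_{0\neq u\in\mathbb H_\alpha}\frac{[\sigma u]_\alpha^2}{[u]_\alpha^2},\qquad
\alpha_K=\sup\{\alpha\in(0,1):\Lambda_K(\alpha)<r\}.
\end{equation}
Two known results will be used.
\begin{lemma}[\cite{Herbst1977,Almgren1989}; see also \cite{Frank2008}]\label{lem:hardy}
Let $u^*$ be the symmetric decreasing rearrangement of $u\in\mathbb H_\alpha$. Then
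\[
h_\alpha\int u^*(s)^2|s|^{-\alpha}ds\leqslant[u^*]_\alpha^2\leqslant[u]_\alpha^2,\qquad h_\alpha=2^\alpha\,\frac{\Gamma(\frac{1+\alpha}4)^2}{\Gamma(\frac{1-\alpha}4)^2}.
\]
\end{lemma}
\begin{lemma}[\cite{Batson2012}]\label{lem:bss}
For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $G=\sum_iy_iy_i^\top$ is a finite sum with $y_i\in\R^d$, then there are weights $w_i\geqslant0$, at most $C_\delta d$ of them nonzero, such that $(1-\delta)G\preceq\sum_iw_iy_iy_i^\top\preceq(1+\delta)G$.
\end{lemma}

\section{Main Results}\label{main}
\subsection{Distributed NE Seeking with Order-Optimal Energy}
In epoch $m$ the players in $S_m$ communicate over a connected graph, which may depend on $m$. Each of them keeps an estimate $x^i$ of the action profile, with $x^i_i=x_i$ and with $x^i_j=0$ for $j\notin S_m$. An active player is thus assumed to know the list $S_m$, and hence $N_m=|S_m|$. The remaining entries start the epoch at arbitrary values and obey
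\begin{equation}\label{eq:est}
\dot x^i_j=-k\,q\,N_m^3\sum_{p\in\mathcal N_i}(x^i_j-x^p_j),\qquad i,j\in S_m,\ i\neq j .
\end{equation}
In the first half of the epoch, the players in $S_m$ keep their actions fixed, and each departing player moves to $0$ at constant velocity. In the second half, absent players stay at $0$ and
\begin{equation}\label{eq:act}
\dot x_i=k\Big[\Pi_i\big(x_i-q^{-1/2}\nabla_iJ_i(x^i)\big)-x_i\Big],\qquad i\in S_m .
\end{equation}
These laws do not use $\mu$, $l$ or the global topology.

\begin{theorem}\label{thm:algo}
Let Assumption \ref{as} hold, fix a schedule, and put $W=T_p^{-1}\sum_{m=1}^M\|z_m-z_{m-1}\|^2$. Every trajectory that meets the deadlines has energy at least $W$. Started at $x(0)=z_0$, the algorithm \eqref{eq:est}--\eqref{eq:act} meets the deadlines, keeps $x_i\in\Omega_i$, has bounded $\dot x$, and has energy at most $CW$.
\end{theorem}
\begin{IEEEproof}
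The lower bound is the Cauchy--Schwarz inequality on each epoch. For the algorithm, suppose inductively that epoch $m$ starts at $z_{m-1}$, and let a prime denote $d/d\tau$. In the time $\tau$ the right-hand sides are globally Lipschitz in the state, uniformly on bounded intervals, so a unique solution exists for all $\tau\geqslant0$. Each action moves toward a point of $\Omega_i$ and therefore stays in $\Omega_i$.

Let $e^2=\sum_{i,j\in S_m}\|x^i_j-x_j\|^2$ and $v^2=\sum_{j\in S_m}\|x_j'\|^2$. Applying \eqref{eq:graph} to each coordinate of the errors gives
\begin{equation}\label{eq:err}
(e^2)'\leqslant-2qN_me^2+2\sqrt{N_m}\,e\,v\leqslant-qe^2+v^2/q .
\end{equation}
In the first half $v=0$, so $e=0$ at the middle of the epoch. The energy spent in this half is $\frac2{T_p}\sum_{i\notin S_m}\|(z_m-z_{m-1})_i\|^2$.

In the second half let $X=\|x-z_m\|$. The stacked gradient error of the active players has norm at most $le$. Using \eqref{eq:ne} with the step $q^{-1/2}$, we obtain
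\[
\|x'+x-z_m\|\leqslant\big(1-2\mu q^{-1/2}+l^2q^{-1}\big)^{1/2}X+lq^{-1/2}e .
\]
Hence $v\leqslant(2+l)X+le$. Since $\sqrt{1+y}\leqslant1+y/2$, also
\[
(X^2)'\leqslant\big(-2\mu q^{-1/2}+l^2q^{-1}\big)X^2+2lq^{-1/2}Xe\leqslant\big(-2\mu q^{-1/2}+3l^2q^{-1}\big)X^2+\tfrac12e^2 .
\]
Put $V=X^2+e^2$, $c_1=\min\{2\mu,\frac12\}$ and $c_2=3l^2+2(2+l)^2$. Adding \eqref{eq:err} gives $V'\leqslant(-c_1q^{-1/2}+c_2q^{-1})V$, so
\[
V(\tau)\leqslant V(0)\,q^{c_2}\exp\big(-2c_1(\sqrt q-1)\big),\qquad V(0)=\sum_{i\in S_m}\|(z_m-z_{m-1})_i\|^2 .
\]
Thus $x\to z_m$ and $\|\dot x\|=kv\to0$ at the deadline. The energy spent in this half is $\int_0^\infty kv^2d\tau\leqslant CV(0)/T_p$. Summing over the halves and the epochs completes the proof.
\end{IEEEproof}

By Theorem \ref{thm:algo}, no algorithm has worst-case energy per epoch below $\mathcal D(M,K)$, in units of $R^2/T_p$, even if it knows the game and the schedule in advance. The algorithm \eqref{eq:est}--\eqref{eq:act} attains this value up to a constant. It remains to find $\mathcal D(M,K)$.

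\subsection{Upper Bound on the Displacement}
The first lemma separates the costs from the schedule. Define
\[
\mathcal C=(I-\eta F)\circ(I+\eta F)^{-1},\qquad\mathcal R_S=2\Pi_S-I,\qquad\bar R=2R/(1-\rho).
\]
The inverse exists and is nonexpansive, because $I+\eta F$ is Lipschitz and $1$-strongly monotone. The reflection $\mathcal R_S$ is nonexpansive and fixes $0$.

\begin{lemma}\label{lem:cayley}
The map $\mathcal C$ is $\rho$-Lipschitz and sends the ball $\{\|a\|\leqslant\bar R\}$ into itself. The unique fixed point of $\mathcal R_S\circ\mathcal C$ is $a(S)=z(S)+\eta F(z(S))$, and it lies in this ball.
\end{lemma}
\begin{IEEEproof}
Let $\Delta x$ and $\Delta F$ be the increments between two points. Then
\[
2\eta\,\Delta x^\top\Delta F\geqslant\frac{r-1}{r+1}\big(\|\Delta x\|^2+\eta^2\|\Delta F\|^2\big).
\]
For the general class, $\frac{r-1}{r+1}=\frac\mu l$ and this follows from Assumption \ref{as}. For the potential class, $\frac{r-1}{r+1}=\frac{2\sqrt{\mu l}}{\mu+l}$ and this is the standard inequality $(\mu+l)\Delta x^\top\Delta F\geqslant\mu l\|\Delta x\|^2+\|\Delta F\|^2$ \cite[Thm.~2.1.12]{Nesterov2004}. Rearranging gives $r\|\Delta x-\eta\Delta F\|^2\leqslant\|\Delta x+\eta\Delta F\|^2$, which is the Lipschitz bound.

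Since $\mathcal C(\eta F(0))=-\eta F(0)$ and $\eta\mu\leqslant1$, we have $\|\mathcal C(0)\|\leqslant2R$, so the ball is invariant. Finally, \eqref{eq:ne} says that $\Pi_S\mathcal C(a(S))=z(S)$, and therefore $\mathcal R_S\mathcal C(a(S))=a(S)$.
\end{IEEEproof}

\begin{lemma}\label{lem:Lambda}
For every $K\geqslant1$ the following statements hold.
\begin{enumerate}
\item[(a)] $\Lambda_K(\alpha)<\infty$ for $0<\alpha<1$, and $\Lambda_K(\frac12)\leqslant13\sqrt K$.
\item[(b)] $\Lambda_K(\alpha)\leqslant\Lambda_K(\beta)^{\alpha/\beta}$ for $0<\alpha<\beta<1$.
\item[(c)] $\Lambda_K(\alpha)\to\infty$ as $\alpha\to1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $\sigma\in\mathcal P_K$ be nonconstant, and let $d(s)$ be the distance from $s$ to the set of its jumps. The integrands in \eqref{eq:semi} for $\sigma u$ and for $u$ differ only where $\sigma(s)\neq\sigma(s')$. There $|s-s'|\geqslant\max\{d(s),d(s')\}$, and the numerator increases by at most $2u(s)^2+2u(s')^2$. Hence
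\[
[\sigma u]_\alpha^2\leqslant[u]_\alpha^2+\frac{4\gamma_\alpha}{\alpha}\int u(s)^2d(s)^{-\alpha}ds .
\]
The set $\{d<y\}$ has measure at most $2Ky$, so the rearrangement of $d^{-\alpha}$ is at most $K^\alpha|s|^{-\alpha}$. The Hardy--Littlewood rearrangement inequality and Lemma \ref{lem:hardy} give
\[
\Lambda_K(\alpha)\leqslant1+\frac{4\gamma_\alpha}{\alpha h_\alpha}K^\alpha .
\]
Since $\gamma_{1/2}<0.2$ and $h_{1/2}>0.139$, we get $\Lambda_K(\frac12)\leqslant1+12\sqrt K$.

(b) For $y>0$ let
\[
Q_y(u)=\inf_{v\in\mathbb H_\beta}\big(\|u-v\|_2^2+y[v]_\beta^2\big)=\int\frac{y|\xi|^\beta}{1+y|\xi|^\beta}|\hat u(\xi)|^2d\xi .
\]
Then $\int_0^\infty Q_y(u)y^{-1-\alpha/\beta}dy$ is a fixed positive multiple of $[u]_\alpha^2$. Testing the infimum for $\sigma u$ with $\sigma v$ gives $Q_y(\sigma u)\leqslant Q_{\Lambda_K(\beta)y}(u)$. Integration in $y$ proves the claim.

(c) Take $u\in C_c^\infty(\R)$ with $u(0)\neq0$, and let $\sigma$ jump only at $0$. As $\alpha\to1$, $[u]_\alpha$ stays bounded, while the jump of $\sigma u$ makes the double integral in \eqref{eq:semi} diverge.
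\end{IEEEproof}

\begin{lemma}\label{lem:upper}
For every $\alpha\in(0,1)$ and every integer $j\geqslant0$,
\begin{equation}\label{eq:upper}
\mathcal D(M,K)\leqslant C\left[r^{-j}+\frac{M^{-\alpha}}{1-\alpha}\sum_{p=1}^j\Big(\frac{\Lambda_K(\alpha)}{r}\Big)^p\right].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a game and an $(M,K)$-schedule, and write $\Lambda=\Lambda_K(\alpha)$. For $0\leqslant m\leqslant M$ and $p\geqslant1$ define
\[
a^0_m=0,\qquad b^p_m=\mathcal C(a^{p-1}_m),\qquad a^p_m=\mathcal R_{S_m}(b^p_m).
\]
By Lemma \ref{lem:cayley}, these vectors have norm at most $\bar R$, and $\|a(S_m)-a^j_m\|\leqslant\rho^j\bar R$. Regard $a^p$ and $b^p$ as step functions that take their $m$th value on $[m,m+1)$ and vanish outside $T=[0,M+1)$.

\emph{Step 1: the costs contract the seminorm.} On $T\times T$, use the Lipschitz bound for $\mathcal C$ in \eqref{eq:semi}. The rest of the double integral contributes at most
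\[
\gamma_\alpha\bar R^2\int_T\int_{\R\setminus T}|s-s'|^{-1-\alpha}ds'\,ds=\frac{2\gamma_\alpha\bar R^2(M+1)^{1-\alpha}}{\alpha(1-\alpha)} .
\]
Therefore
\begin{equation}\label{eq:step1}
[b^p]_\alpha^2\leqslant\frac1r[a^{p-1}]_\alpha^2+\frac{2\bar R^2M^{1-\alpha}}{1-\alpha}.
\end{equation}

\emph{Step 2: the schedule and the constraints expand its square by at most $\Lambda$.} Fix a player $i$, and let $a,b$ be the $i$th blocks of $a^p,b^p$. Let $\sigma=1$ where the player is active and $\sigma=-1$ where it is absent. Extend $\sigma$ outside $T$ without new jumps, so that $\sigma\in\mathcal P_K$. Put
\[
u=b\,\mathbf 1_{\{\sigma=1\}},\qquad w=b\,\mathbf 1_{\{\sigma=-1\}},\qquad y=(2\Pi_i-I)\circ u .
\]
The map $2\Pi_i-I$ is nonexpansive and fixes $0$. Hence $[y]_\alpha\leqslant[u]_\alpha$, and $y$ vanishes where $\sigma=-1$. It follows that $b=u+w$, $\sigma b=u-w$, $a=y-w$ and $\sigma a=y+w$. The definition of $\Lambda$, applied to $\sigma a$ and to $b$, and the parallelogram law give
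\begin{align*}
(1+\Lambda^{-1})[a]_\alpha^2&\leqslant[a]_\alpha^2+[\sigma a]_\alpha^2=2[y]_\alpha^2+2[w]_\alpha^2\\
&\leqslant2[u]_\alpha^2+2[w]_\alpha^2=[b]_\alpha^2+[\sigma b]_\alpha^2\leqslant(1+\Lambda)[b]_\alpha^2 .
\end{align*}
Summing over the players yields $[a^p]_\alpha^2\leqslant\Lambda[b^p]_\alpha^2$.

\emph{Step 3: conclusion.} Combining Step 2 with \eqref{eq:step1}, we obtain by induction
\[
[a^j]_\alpha^2\leqslant\frac{2r\bar R^2M^{1-\alpha}}{1-\alpha}\sum_{p=1}^j(\Lambda/r)^p .
\]
Since $\sin^2(\xi/2)\leqslant|\xi|^\alpha$, Plancherel's identity gives
\[
\sum_{m=1}^M\|a^j_m-a^j_{m-1}\|^2\leqslant\|a^j(\cdot+1)-a^j\|_2^2\leqslant4[a^j]_\alpha^2 .
\]
Finally, $\|z_m-z_{m-1}\|\leqslant\|a(S_m)-a(S_{m-1})\|\leqslant\|a^j_m-a^j_{m-1}\|+2\rho^j\bar R$. Squaring and summing proves \eqref{eq:upper}.
\end{IEEEproof}

\subsection{Games with Large Displacement}
The next lemma turns any affine contraction into a game with the given constants $\mu$ and $l$. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

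\begin{lemma}\label{lem:twin}
Let $U\in\R^{N\times N}$ satisfy $\|U\|\leqslant\rho$, and let $g\in\R^N$. Each of the two classes contains an unconstrained quadratic game with $2N$ scalar players $(i,\pm1)$ and $R\leqslant C\|g\|$ that has the following property. For a sign matrix $\Sigma$, let $S_\Sigma=\{(i,\Sigma_{ii}):1\leqslant i\leqslant N\}$, and let $(a_\Sigma,b_\Sigma)$ be the unique solution of
\begin{equation}\label{eq:loop}
a=\Sigma b,\qquad b=Ua+g .
\end{equation}
Then $\|z(S_\Sigma)-z(S_{\Sigma'})\|\geqslant\frac12\|a_\Sigma-a_{\Sigma'}\|$ for all sign matrices $\Sigma,\Sigma'$.
\end{lemma}
\begin{IEEEproof}
The maps $E_\pm y=(y,\pm y)/\sqrt2$ are isometries from $\R^N$ onto orthogonal subspaces of $\R^{2N}$. The first $N$ coordinates belong to the players $(i,1)$. Define
\[
Q=E_-UE_+^\top\mp E_+U^\top E_-^\top,\qquad F(x)=\eta^{-1}(I+Q)^{-1}\big[(I-Q)x-E_-g\big],
\]
with the minus sign in $Q$ for the general class and the plus sign for the potential class. Then $\|Q\|\leqslant\rho$, so $R\leqslant C\|g\|$. Let $A$ be the linear part of $F$.

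In the general case $Q$ is skew-symmetric. Hence $A$ is normal, with eigenvalues $l\frac{1-\mathrm iy}{1+\mathrm iy}$ for real $y$ with $|y|\leqslant\rho$. They have modulus $l$ and real part at least $l\frac{1-\rho^2}{1+\rho^2}=\mu$. In the potential case $A$ is symmetric, with eigenvalues $\sqrt{\mu l}\,\frac{1-y}{1+y}\in[\mu,l]$. In both cases $F$ is the pseudo-gradient of the costs
\[
J_j(x)=\tfrac12A_{jj}x_j^2+x_j\Big(\sum_{p\neq j}A_{jp}x_p+F_j(0)\Big),
\]
and the game belongs to the required class.

Let $(a,b)$ solve \eqref{eq:loop}, and put $z=\frac12(E_+a+E_-b)$ and $w=\frac12(E_+a-E_-b)$. Then
\[
(I-Q)z-(I+Q)w=E_-b-QE_+a=E_-(b-Ua)=E_-g,
\]
so $\eta F(z)=w$. Because $a_i=\Sigma_{ii}b_i$, the vector $w$ vanishes on $S_\Sigma$ and $z$ vanishes off $S_\Sigma$. Thus $z=z(S_\Sigma)$, and the claim follows from $E_+^\top z=a/2$.
\end{IEEEproof}

Flipping one sign makes one player leave and its twin join. In the schedules below, every flip is carried out in two epochs, with one switch in each.

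The first construction repeatedly routes a fixed share of the activity to the pair of twins that is about to switch. Let $B_K$ be the largest power of two not exceeding $K+1$, so that $B_K\geqslant2$ and $B_K>K/2$.

\begin{lemma}\label{lem:tree}
For all $M\geqslant2$ and $K\geqslant1$, $\mathcal D(M,K)\geqslant c\,r^{-\ln M/\ln B_K}$.
\end{lemma}
\begin{IEEEproof}
Put $B=B_K$ and $d=\lceil\ln M/\ln B\rceil$, and let $H$ be a $B\times B$ Hadamard matrix. Consider words $w$ of length $|w|\leqslant d$ over $\{1,\dots,B\}$. A word of length $d$ is called a leaf. It receives one coordinate, whose unit vector is $e_w$. A shorter word $w$ receives a block of $B$ coordinates. On this block, let $e_w$ be the all-ones vector and let $f_{wj}$ be column $j$ of $H$, both divided by $\sqrt B$.

The vectors $e_w$ with $0\leqslant|w|\leqslant d$ are orthonormal, and so are the vectors $f_w$ with $1\leqslant|w|\leqslant d$. We may therefore apply Lemma \ref{lem:twin} with
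\[
U=\rho\sum_{1\leqslant|w|\leqslant d}e_wf_w^\top,\qquad g=e_\emptyset .
\]

Let $w=w_1\cdots w_d$ be a leaf, and let $w^j$ be its prefix of length $j$. Say that $\Sigma$ \emph{selects} $w$ if, for every $j<d$, its signs on the block $w^j$ form column $w_{j+1}$ of $H$. In that case $\Sigma e_{w^j}=f_{w^{j+1}}$. If $s$ is the sign at the leaf $w$, then \eqref{eq:loop} is solved by
\[
b=\sum_{j=0}^d\rho^je_{w^j},\qquad a=\sum_{j=0}^{d-1}\rho^jf_{w^{j+1}}+s\rho^de_w .
\]
Flipping $s$ therefore moves the NE by at least $\rho^d$. The two epochs of this flip contribute at least $\rho^{2d}/2$ to the sum in \eqref{eq:D}.

Start with column $1$ on every block, and select the leaves in lexicographic order. While a leaf is selected, flip its sign $K$ times, which takes $2K$ epochs. To select the next leaf, advance the block of the longest common prefix by one column. The deeper blocks on the new path have not been used and still carry column $1$. This step flips $B/2$ signs and takes $B\leqslant2K$ epochs. Each block advances at most $B-1\leqslant K$ times, so no player switches more than $K$ times.

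The schedule has at least $2KB^d\geqslant M$ epochs. Keep the first $M$ of them. At least half of these belong to leaf flips, so they contain at least $\max\{1,\lfloor M/4\rfloor\}\geqslant M/8$ complete leaf flips. Since $R\leqslant C$, we obtain $\mathcal D(M,K)\geqslant c\rho^{2d}=cr^{-d}$. The claim follows from $d\leqslant1+\ln M/\ln B$.
\end{IEEEproof}

The second construction turns any test pair in \eqref{eq:alpha} whose ratio exceeds $r$ into a game.

\begin{lemma}\label{lem:pulse}
If $\alpha\in(0,1)$ and $\Lambda_K(\alpha)>r$, then $\liminf_{M\to\infty}M^\alpha\mathcal D(M,K)>0$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:Lambda}(a) and density, there are $u\in C_c^\infty(\R)$, $\sigma\in\mathcal P_K$ and $\delta\in(0,1)$ such that $v=\sigma u$ satisfies
\begin{equation}\label{eq:gap}
0<(1+\delta)\,r\,[u]_\alpha^2\leqslant(1-\delta)^2[v]_\alpha^2 .
\end{equation}
Let $L\geqslant1$ be an integer. In this proof, $c'$ and $C'$ denote positive constants independent of $L$ and $M$.

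\emph{Step 1: dilated and translated copies.} Equip the pairs $(\lambda,p)\in(0,\infty)\times\R$ with the measure $d\nu=\gamma_\alpha\lambda^{\alpha-2}d\lambda\,dp$. For $f\in\mathbb H_\alpha$ and $0\leqslant m\leqslant L$, set $f_m(\lambda,p)=f((m-p)/\lambda)$. Integrating in $p$ and substituting $y=|m-j|/\lambda$ gives
\[
\int(f_m-f_j)^2d\nu=\gamma_\alpha|m-j|^\alpha\int_0^\infty\frac{\|f(\cdot+y)-f\|_2^2}{y^{1+\alpha}}dy=|m-j|^\alpha[f]_\alpha^2 .
\]
Let $\theta\in\R^{L+1}$ have zero sum, and put $f_\theta=\sum_m\theta_mf_m$. Then $f_\theta^2=-\frac12\sum_{m,j}\theta_m\theta_j(f_m-f_j)^2$, so
\begin{equation}\label{eq:Phi}
\int f_\theta^2\,d\nu=[f]_\alpha^2\,\Phi(\theta),\qquad\Phi(\theta)=-\frac12\sum_{m,j}\theta_m\theta_j|m-j|^\alpha .
\end{equation}
The form $\Phi$ does not depend on $f$.

\emph{Step 2: removing the large scales.} The function $\psi(p)=\sum_m\theta_m\mathbf 1_{\{p<m\}}$ vanishes outside $[0,L)$. For $f=\mathbf 1_{(0,1]}$ we have $f_\theta=\psi(p)-\psi(p+\lambda)$, so $\int f_\theta^2dp=2\|\psi\|_2^2$ when $\lambda>L$. Integrating over these $\lambda$ in \eqref{eq:Phi} gives
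\[
\Phi(\theta)\geqslant c'L^{\alpha-1}\|\psi\|_2^2 .
\]
The function $v$ has compact support and bounded variation, and $v_\theta(\lambda,p)=\int\psi(p+\lambda s)\,dv(s)$ for almost every $p$. By Minkowski's inequality, $\int v_\theta^2dp\leqslant C'\|\psi\|_2^2$. Hence, for every $A>0$,
\[
\int_{\lambda>AL}v_\theta^2\,d\nu\leqslant C'(AL)^{\alpha-1}\|\psi\|_2^2\leqslant C'A^{\alpha-1}\Phi(\theta).
\]
Fix $A$, independently of $L$ and $\theta$, so that the right side is at most $\delta[v]_\alpha^2\Phi(\theta)$. Let $\nu'$ be the restriction of $\nu$ to $\lambda\leqslant AL$. Then
\begin{equation}\label{eq:trunc}
\int v_\theta^2d\nu'\geqslant(1-\delta)[v]_\alpha^2\Phi(\theta),\qquad
\int u_\theta^2d\nu'\leqslant[u]_\alpha^2\Phi(\theta),\qquad
\int u_m^2d\nu'=\int v_m^2d\nu'\leqslant C'L^\alpha .
\end{equation}

\emph{Step 3: finitely many players.} Let $Y=(u_0,\dots,u_L,v_0,\dots,v_L)^\top$ and $G=\int YY^\top d\nu'$. In finite dimension, the integral of an integrable function lies in the convex cone generated by its values. Thus $G$ is a finite nonnegative combination of values of $YY^\top$. Lemma \ref{lem:bss} gives points $\omega_i=(\lambda_i,p_i)$ and weights $w_i>0$, for $1\leqslant i\leqslant N$ with $N\leqslant C'L$, such that
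\[
(1-\delta)G\preceq\sum_iw_iY(\omega_i)Y(\omega_i)^\top\preceq(1+\delta)G .
\]
For $0\leqslant m\leqslant L$ define
\[
a_m=\big(\sqrt{w_i}\,v_m(\omega_i)\big)_i,\qquad b_m=\big(\sqrt{w_i}\,u_m(\omega_i)\big)_i,\qquad\Sigma_m=\operatorname{diag}\Big(\sigma\Big(\frac{m-p_i}{\lambda_i}\Big)\Big)_i .
\]
Then $a_m=\Sigma_mb_m$, and each diagonal entry of $\Sigma_m$ flips at most $K$ times. By \eqref{eq:gap} and \eqref{eq:trunc}, every $\theta$ with zero sum satisfies
\begin{equation}\label{eq:dom}
r\Big\|\sum_m\theta_mb_m\Big\|^2\leqslant(1-\delta)^2[v]_\alpha^2\Phi(\theta)\leqslant\Big\|\sum_m\theta_ma_m\Big\|^2 .
\end{equation}
Consequently, $a_m-a_0\mapsto b_m-b_0$ defines a linear map of norm at most $\rho$ on the span of the vectors $a_m-a_0$. Extend it by zero on the orthogonal complement to a matrix $U$, and put $g=b_0-Ua_0$. Then $(a_m,b_m)$ solves \eqref{eq:loop} for $\Sigma_m$, and $\|g\|^2\leqslant4\|b_0\|^2\leqslant C'L^\alpha$.

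\emph{Step 4: the schedule.} The game of Lemma \ref{lem:twin} has $R^2\leqslant C'L^\alpha$. If $\theta$ is the difference of two consecutive unit vectors, then $\Phi(\theta)=1$. So \eqref{eq:dom} gives $\|z(S_{\Sigma_m})-z(S_{\Sigma_{m-1}})\|\geqslant c'$. Passing through $S_{\Sigma_0},\dots,S_{\Sigma_L}$ one switch at a time takes at most $2NK\leqslant C'L$ epochs. For large $M$, choose $L=\lfloor M/C'\rfloor$ and add epochs without switches to obtain an $(M,K)$-schedule. The triangle inequality gives $\sum_m\|z_m-z_{m-1}\|\geqslant c'M$. By the Cauchy--Schwarz inequality, $\mathcal D(M,K)\geqslant c'M^{-\alpha}$.
\end{IEEEproof}

\subsection{The Energy Threshold}
The upper and lower bounds can now be combined.

\begin{theorem}\label{thm:main}
Fix $0<\mu<l$. Consider the general class or the potential class under Assumption \ref{as}, with $r$ as in \eqref{eq:r} and $\alpha_K$ as in \eqref{eq:alpha}.
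\begin{enumerate}
\item[(a)] Let $K=K(M)\geqslant1$ and $M\to\infty$. Then
\[
\mathcal D(M,K)\to0\quad\Longleftrightarrow\quad\frac{\ln K}{\ln M}\to0 .
\]
If $\ln K/\ln M\to\varepsilon\in(0,1]$, then $c\,r^{-1/\varepsilon}\leqslant\mathcal D(M,K)\leqslant C\,r^{-1/\varepsilon}$ for all large $M$.
\item[(b)] For every fixed $K\geqslant1$, $\mathcal D(M,K)=M^{-\alpha_K+o(1)}$ as $M\to\infty$.
\item[(c)] The exponent satisfies $\alpha_K<1$ and
\[
\min\Big\{\frac12,\ \frac{\ln r}{\ln(169K)}\Big\}\leqslant\alpha_K\leqslant\frac{\ln r}{\ln B_K}.
\]
In particular, $\alpha_K=\ln r/(\ln K+O(1))$ as $K\to\infty$.
\end{enumerate}
These statements remain true if \eqref{eq:D} is restricted to unconstrained quadratic games with scalar actions and to schedules with at most one switch per epoch.
\end{theorem}
\begin{IEEEproof}
(a) Lemma \ref{lem:upper} with $\alpha=\frac12$ and Lemma \ref{lem:Lambda}(a) give, for every $j\geqslant0$,
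\begin{equation}\label{eq:half}
\mathcal D(M,K)\leqslant C\left[r^{-j}+\Big(\frac{(169K)^j}{M}\Big)^{1/2}\right].
\end{equation}
If $\ln K/\ln M\to0$, the second term vanishes for each fixed $j$, and hence $\mathcal D(M,K)\to0$. Otherwise $\ln M/\ln B_K$ is bounded along a subsequence, and Lemma \ref{lem:tree} keeps $\mathcal D(M,K)$ away from zero along it.

Now let $\ln K/\ln M\to\varepsilon\in(0,1]$, and take $j=\lceil1/\varepsilon\rceil-1$. Since $j\varepsilon<1$, the second term of \eqref{eq:half} vanishes, and the first is at most $r\cdot r^{-1/\varepsilon}$. The lower bound follows from Lemma \ref{lem:tree}, because $\ln M/\ln B_K\to1/\varepsilon$.

(b) Parts (a) and (b) of Lemma \ref{lem:Lambda} give
\begin{equation}\label{eq:small}
\Lambda_K(\alpha)\leqslant(169K)^\alpha\qquad\text{for }0<\alpha\leqslant\tfrac12 .
\end{equation}
So the set that defines $\alpha_K$ is nonempty. By Lemma \ref{lem:Lambda}(c), $\alpha_K<1$. If $\Lambda_K(\alpha)<r$, letting $j\to\infty$ in \eqref{eq:upper} gives $\mathcal D(M,K)=O(M^{-\alpha})$, and such $\alpha$ come arbitrarily close to $\alpha_K$.

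Conversely, let $\alpha_K<\alpha<1$, and choose $\beta$ strictly between $\alpha_K$ and $\alpha$. Then $\Lambda_K(\beta)\geqslant r$, and Lemma \ref{lem:Lambda}(b) gives $\Lambda_K(\alpha)\geqslant r^{\alpha/\beta}>r$. Lemma \ref{lem:pulse} now gives a lower bound of order $M^{-\alpha}$.

(c) The lower bound follows from \eqref{eq:small}. The upper bound follows by comparing (b) with Lemma \ref{lem:tree}, since $r^{-\ln M/\ln B_K}=M^{-\ln r/\ln B_K}$.

The last assertion holds because Lemmas \ref{lem:tree} and \ref{lem:pulse} use only such games and schedules.
\end{IEEEproof}

On an infinite horizon, rare switching is usually expressed by an average dwell time $\tau_a$ and a chatter bound $K$ \cite{Hespanha1999}. In the classical stability theory the chatter bound affects only constants. Here it determines the exponent.

\begin{corollary}\label{cor:adt}
Fix $K\geqslant1$ and either class. Consider infinite schedules in which each player switches at most $K+h/\tau_a$ times in any $h$ consecutive epochs. The supremum of
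\[
\limsup_{M\to\infty}\frac1{MR^2}\sum_{m=1}^M\|z_m-z_{m-1}\|^2
\]
over the games of the class and these schedules is $\tau_a^{-\alpha_K+o(1)}$ as $\tau_a\to\infty$.
\end{corollary}
\begin{IEEEproof}
Any $h=\lceil\tau_a\rceil-1$ consecutive epochs form an $(h,K)$-schedule, so the supremum is at most $\mathcal D(h,K)$. Conversely, put $L=\lceil K\tau_a\rceil$ and take any $(L,K)$-schedule. Run it forward and backward alternately, with a pause of $L$ epochs after each run. A window of $h$ epochs that meets $j$ runs has $h\geqslant(j-1)L$, so each player switches at most $jK\leqslant K+h/\tau_a$ times in it. The supremum is therefore at least $\mathcal D(L,K)/2$. Now apply Theorem \ref{thm:main}(b).
\end{IEEEproof}

\begin{remark}\label{rem:random}
The large displacement requires predictable switching. Suppose that the schedule is random and that, given $S_{m-1}$, each player switches in epoch $m$ with probability at most $p$. Let $b=\mathcal C(a(S_{m-1}))$. Lemma \ref{lem:cayley} gives
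\[
(1-\rho)\|a(S_m)-a(S_{m-1})\|\leqslant\|\mathcal R_{S_m}(b)-\mathcal R_{S_{m-1}}(b)\|\leqslant2\Big(\sum_{i\in S_{m-1}\triangle S_m}\|b_i\|^2\Big)^{1/2}.
\]
Since $\|b\|\leqslant\bar R$, it follows that $\mathbb E\|z_m-z_{m-1}\|^2\leqslant16(1-\rho)^{-4}pR^2$. The expected cost is then at most proportional to the switching rate.
\end{remark}

\begin{remark}
Departures matter even when $K=1$. In a potential game with arrivals only, the potential drops by at least $\frac\mu2\|z_m-z_{m-1}\|^2$ in each epoch and by at most $\|F(0)\|^2/(2\mu)$ in total. Hence $\sum_m\|z_m-z_{m-1}\|^2\leqslant R^2$. If some players arrive while others leave, the worst case of this sum is $M^{1-\alpha_1+o(1)}R^2$, and $\alpha_1<1$.
\end{remark}

\section{Numerical Example}\label{ex}
The values below come from closed formulas, not from simulation. Take the general class with $\mu=3$ and $l=5$, so that $r=4$ and $\rho=\frac12$. Use the game of Lemma \ref{lem:tree} with $K=1023$, $B=1024$ and depth $d$, and run its whole schedule. Since $U^\top g=0$, we have $QE_-g=0$, and so $R=l/\mu=5/3$.

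The schedule has $M=2KB^d+B(B^d-1)$ epochs and contains $KB^d$ leaf flips. Its normalized displacement, as in \eqref{eq:D}, is thus at least $KB^d4^{-d}/(2MR^2)$. The table compares this value with the bound $256K/M$ of Remark \ref{rem:random} for random switching at the rate $p=K/M$.

\begin{center}
\begin{tabular}{cccc}
\hline
$d$ & switching rate $K/M$ & random switching (at most) & constructed schedule (at least)\\
\hline
2 & $3.2\times10^{-7}$ & $8.2\times10^{-5}$ & $3.7\times10^{-3}$\\
3 & $3.1\times10^{-10}$ & $8.0\times10^{-8}$ & $9.3\times10^{-4}$\\
4 & $3.0\times10^{-13}$ & $7.8\times10^{-11}$ & $2.3\times10^{-4}$\\
\hline
\end{tabular}
\end{center}

Each additional level lowers the switching rate about a thousandfold, but lowers the last column only by the factor $r=4$. By Theorem \ref{thm:algo}, that column is a lower bound on the energy per epoch, in units of $R^2/T_p$, of every algorithm that meets the deadlines.

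\section{Conclusion}\label{con}
For strongly monotone Lipschitz games with private convex constraints and zero action for absent players, the worst-case normalized energy per epoch of prescribed-time NE seeking vanishes exactly when the number of switches per player is subpolynomial in the number of epochs. For a fixed number $K$ of switches, the exact exponent is given by \eqref{eq:alpha} and decays like $1/\ln K$. A distributed algorithm attains the optimal energy up to a factor that is independent of the population size and of the graph. That factor has not been optimized, and the algorithm uses a common clock, the list of active players and unbounded gains. The exponent $\alpha_K$ has been characterized and estimated here, but not evaluated in closed form. Shared constraints and merely monotone games are not covered.

\end{document}
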